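# A short convergence proof for a projection method for a system of general nonconvex variational inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the convergence theorem of Wen, Long and Gong for a system of general nonconvex variational inequalities. We keep their hypotheses: the projection of the Hilbert space onto the constraint set is Lipschitz, the operators are strongly monotone and Lipschitz in the sense used in their proof, and the step sizes obey their bounds. Convergence follows from one chain of inequalities between the diameters of the tails of the iterates. No solution is assumed to exist, and the condition $\sum(1-\beta_n)<\infty$ is weakened to $\beta_n\to1$. For a closed uniformly $r$-prox-regular set, the same argument gives convergence if the iteration is defined and the projected points stay within distance $r'<r$ of the set. In that setting the limit solves the system if $r'\le1$, but may fail to do so if $r'>1$.

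**MSC (2020):** 47J20; 47J25; 49J40.

**Keywords:** system of variational inequalities, projection method, prox-regular set, Mann iteration, strongly monotone operator.

## 1 Introduction

Variational inequalities go back to Stampacchia [1] and are now a common language for constrained problems in mechanics, economics and optimization. On a closed convex set, such an inequality can be rewritten as a fixed point equation involving the metric projection and then solved by iteration. Uniformly prox-regular sets [2] are a natural setting in which to try this without convexity, since the projection onto such a set is Lipschitz near the set.

Verma [3] and Noor and Noor [4] studied two-step projection methods for systems on convex sets. Noor [5] and Wen [6] considered prox-regular sets. Wen, Long and Gong [7] then introduced a system with four operators, and their main result [7, Theorem 4.1] asserts that an explicit projection method converges to a solution. Their proof starts from a solution, whose existence is not shown, and turns it into a fixed point through proximal normal cones. It then derives two coupled error recursions, substitutes one into the other, and applies a lemma of Xu [8] on real sequences.

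Later work has dealt with related systems. Ansari, Balooee and Yao [9] found errors in the fixed point reformulations of several papers, including [6]. Petrot and Balooee [10] proved existence, uniqueness and convergence for a system of nonconvex inclusions, again through an equivalent fixed point problem. Soori, O'Regan and Agarwal [11] shortened a convergence proof for a system on a convex set by observing that the underlying map is a contraction.

The aim of this article is to prove [7, Theorem 4.1] by comparing the iterates with one another instead of with a solution. The method consists of two contractions and two averaging steps. The contractions shrink the limiting diameter of the tails of a sequence, and the averaging steps do not enlarge it, so this diameter is zero. Existence and convergence come together, without the normal cone equivalence, the coupled recursions or Xu's lemma. From the proof in [7] we retain only the standard computation of the contraction constant. The only theorem we quote is Banach's contraction principle.

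Two hypotheses need comment. We read "in the first variable" as it is used in [7, (4.4) and (4.9)]; under the weaker reading the theorem is false (Remark 4.2). We read the Lipschitz hypothesis on the projection as it is stated, for the projection of the whole space. This hypothesis forces the set to be convex. We therefore also apply the argument to prox-regular sets whose projection is Lipschitz only near the set (Theorem 4.2). There a further condition is needed for the limit to solve the system (Remark 4.3).

The ingredients are classical. That averages approach the convex hulls of the tails of a sequence is the idea of Knopp's core theorem [12]. Diameters of orbits were used by Ćirić [13] for Picard iteration and by Xu [14] for Ishikawa iteration. Lemma 2.1 is a special case of known convexity theorems for Chebyshev sets with continuous projection, due to Asplund [15] and Vlasov (see [16]). Its proof is the fixed point argument from the theory of suns [16], which is especially short for a Lipschitz projection. Our contribution is the use of these ideas to simplify and complete the proof in [7].

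## 2 Preliminaries

Throughout, $H$ is a real Hilbert space and $K$ is a nonempty subset of $H$, denoted by $K_r$ in [7]. Expanding $\|z-v\|^2$ shows that $p\in K$ is a nearest point of $K$ to $z\in H$ if and only if

$$2\langle z-p,v-p\rangle\le\|v-p\|^2,\qquad\forall v\in K.\tag{2.1}$$

The inequality is strict exactly when $v$ is farther from $z$ than $p$ is. A *projection of $H$ onto $K$* is a map $P:H\to K$ that assigns a nearest point to every $z\in H$.

**Definition 2.1.** Let $r\in(0,\infty]$. The set $K$ is *uniformly $r$-prox-regular* if, whenever $p$ is a nearest point of $K$ to $z$,

$$\langle z-p,v-p\rangle\le\frac{\|z-p\|}{2r}\|v-p\|^2,\qquad\forall v\in K.$$

**Definition 2.2.** Let $D\subset H$ and $a,b>0$. A map $S:D\to H$ is *$a$-strongly monotone and $b$-Lipschitz* if, for all $x,y\in D$,

$$\langle Sx-Sy,x-y\rangle\ge a\|x-y\|^2,\qquad\|Sx-Sy\|\le b\|x-y\|.$$

A map $T:D\times D\to H$ has these properties *in the first variable* if the same inequalities hold with $T(x,u)-T(y,v)$ in place of $Sx-Sy$, for all $x,y,u,v\in D$.

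**Remark 2.1.** Taking $x=y$ shows that such a $T$ does not depend on its second argument. This convention is the one used in [7]; see Benhadid [17] for a critique of it.

Given operators $T_1,T_2,g,h$, constants $\rho,\eta>0$ and $r\in(0,\infty]$, the system of [7] asks for $x^*,y^*\in K$ such that

$$\begin{aligned}
\langle\rho T_1(y^*,x^*)+x^*-g(y^*),\,g(x)-x^*\rangle+\frac1{2r}\|g(x)-x^*\|^2&\ge0,\quad\forall x:\ g(x)\in K,\\
\langle\eta T_2(x^*,y^*)+y^*-h(x^*),\,h(x)-y^*\rangle+\frac1{2r}\|h(x)-y^*\|^2&\ge0,\quad\forall x:\ h(x)\in K.
\end{aligned}\tag{2.2}$$

We need one fact about projections.

**Lemma 2.1.** *If a projection $P$ of $H$ onto $K$ is $\delta$-Lipschitz, then*

$$\langle z-Pz,v-Pz\rangle\le0,\qquad\forall z\in H,\ v\in K,\tag{2.3}$$

*and $K$ is closed and convex.*

*Proof.* Fix $s>0$ with $s\delta<1$, and let $z\in H$. The contraction $w\mapsto z+s(z-Pw)$ has a fixed point $w$. With $p=Pw$, this says that $w-p=(1+s)(z-p)$. Since (2.1) holds for $w$ and $p$, it holds for $z$ and $p$, strictly when $v\ne p$. Hence $Pz=p$.

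Thus stretching $z-Pz$ by the factor $1+s$ leaves the projection unchanged. Doing this $n$ times and using (2.1), we get

$$2(1+s)^n\langle z-Pz,v-Pz\rangle\le\|v-Pz\|^2,$$

and (2.3) follows as $n\to\infty$. Inequality (2.3) extends to all $v$ in the closed convex hull of $K$. For $z$ in that hull, the choice $v=z$ gives $z=Pz\in K$. □

## 3 Projection methods

The next lemma is the whole convergence argument. The maps $F$ and $G$ in it take values in $H$ and need only be defined at the points where they are evaluated.

**Lemma 3.1.** *Let $F$ and $G$ be $\theta$-Lipschitz with $\theta<1$, and suppose that*

$$x_{n+1}=(1-\alpha_n)x_n+\alpha_nFy_n,\qquad y_{n+1}=(1-\beta_n)x_{n+1}+\beta_nGx_{n+1},\tag{3.1}$$

*where $\alpha_n,\beta_n\in[0,1]$, $\sum\alpha_n=\infty$ and $\beta_n\to1$. Then $\{x_n\}$ and $\{Fy_n\}$ converge to a common limit $x^*$, and $\{y_n\}$ and $\{Gx_n\}$ converge to a common limit $y^*$.*

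*Proof.* There is a constant $c$ such that $\|Fz\|$ and $\|Gz\|$ are at most $\theta\|z\|+c$. Every closed ball about $0$ of radius at least $c/(1-\theta)$ is therefore preserved by $F$, by $G$ and by convex combinations. So all four sequences are bounded, and

$$y_n-Gx_n=(1-\beta_{n-1})(x_n-Gx_n)\to0.\tag{3.2}$$

Let $C_N$ be the convex hull of $\{Fy_n:n\ge N\}$. The distance to $C_N$ is a convex function, so $d(x_{n+1},C_N)\le(1-\alpha_n)\,d(x_n,C_N)$ for $n\ge N$. Since $\sum\alpha_n=\infty$,

$$d(x_n,C_N)\to0\qquad\text{for every }N.\tag{3.3}$$

For a bounded sequence $\{z_n\}$, put $\omega(z_n)=\lim_{N\to\infty}\operatorname{diam}\{z_n:n\ge N\}$. A set and its convex hull have the same diameter, so $\operatorname{diam}C_N\to\omega(Fy_n)$. By (3.3), (3.2) and the Lipschitz bounds,

$$\omega(x_n)\le\omega(Fy_n)\le\theta\,\omega(y_n)=\theta\,\omega(Gx_n)\le\theta^2\omega(x_n).$$

Hence $\omega(x_n)=0$, and all four sequences are Cauchy. Their limits agree in pairs by (3.2) and (3.3), since $\operatorname{diam}C_N\to0$. □

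We apply the lemma to the following method, which is [7, Algorithm 3.1].

**Algorithm 3.1.** Starting from $x_0,y_0\in K$, with $\alpha_n,\beta_n\in[0,1]$, set

$$\begin{aligned}
x_{n+1}&=(1-\alpha_n)x_n+\alpha_nP[g(y_n)-\rho T_1(y_n,x_n)],\\
y_{n+1}&=(1-\beta_n)x_{n+1}+\beta_nP[h(x_{n+1})-\eta T_2(x_{n+1},y_n)].
\end{aligned}$$

When $T_1$ and $T_2$ are as in Definition 2.2, Remark 2.1 allows us to write

$$Ay=g(y)-\rho T_1(y,\cdot),\qquad Bx=h(x)-\eta T_2(x,\cdot).$$

Algorithm 3.1 is then (3.1) with $F=PA$ and $G=PB$.

## 4 Main results

We now prove the theorem of Wen, Long and Gong.

**Theorem 4.1.** *Let the projection $P$ of $H$ onto $K$ be $\delta$-Lipschitz. For $i=1,2$, let $T_i:K\times K\to H$ be $r_i$-strongly monotone and $\mu_i$-Lipschitz in the first variable, in the sense of Definition 2.2. On $K$, let $g$ be $r_3$-strongly monotone and $\mu_3$-Lipschitz, and let $h$ be $r_4$-strongly monotone and $\mu_4$-Lipschitz. Put*

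$$k_1=\sqrt{1-2r_3+\mu_3^2},\qquad k_2=\sqrt{1-2r_4+\mu_4^2}.$$

*Suppose that $\rho_1=\rho>0$ and $\rho_2=\eta>0$ satisfy, for $i=1,2$,*

$$\left|\rho_i-\frac{r_i}{\mu_i^2}\right|<\frac{\sqrt{\delta^2r_i^2-\mu_i^2[\delta^2-(1-\delta k_i)^2]}}{\delta\mu_i^2},\qquad\delta k_i<1,\tag{4.1}$$

*the radicand being positive. If $\sum\alpha_n=\infty$ and $\beta_n\to1$, then Algorithm 3.1 is well defined and $(x_n,y_n)$ converges strongly to a solution of (2.2).*

*Proof.* We may assume that $K$ has more than one point. If $S$ is $a$-strongly monotone and $b$-Lipschitz and $t>0$, expanding the square gives

$$\|x-y-t(Sx-Sy)\|^2\le(1-2ta+t^2b^2)\|x-y\|^2.$$

Hence $A=(I-\rho T_1)-(I-g)$ and $B=(I-\eta T_2)-(I-h)$ have the Lipschitz constants $L_1$ and $L_2$, where

$$L_i=\sqrt{1-2\rho_ir_i+\rho_i^2\mu_i^2}+k_i.$$

Squaring the first inequality in (4.1) gives $1-2\rho_ir_i+\rho_i^2\mu_i^2<(1/\delta-k_i)^2$. As $\delta k_i<1$, it follows that $\theta:=\delta\max(L_1,L_2)<1$. Thus $PA$ and $PB$ are $\theta$-Lipschitz.

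By Lemma 2.1, $K$ is closed and convex, so the iterates stay in $K$. By Lemma 3.1 and continuity, they converge to points $x^*,y^*\in K$ with $x^*=PAy^*$ and $y^*=PBx^*$. Now (2.3) gives

$$\langle x^*-Ay^*,v-x^*\rangle\ge0,\qquad\langle y^*-Bx^*,v-y^*\rangle\ge0,\qquad\forall v\in K.$$

These inequalities imply (2.2), whose quadratic terms are nonnegative. □

**Remark 4.1.** Theorem 4.1 of [7] is the case in which $K$ is uniformly $r$-prox-regular, $\delta=r/(r-r')$, the operators take values in $K$, and $\sum(1-\beta_n)<\infty$. The middle inequalities in [7, (4.1) and (4.2)] express the positivity of the radicand in (4.1). For closed convex $K$, the choice $\delta=1$ also gives Theorems 4.2 and 4.3 of [7].

**Remark 4.2.** It would not be enough to impose Definition 2.2 only for $u=v$. Take $K=H=\mathbb R$, $g=h=I$, $\rho=\eta=1$, $T_1(y,x)=y-x-1$ and $T_2(x,y)=x$. The weakened hypotheses hold with $\delta$ and all $r_i,\mu_i$ equal to $1$. However, $x_{n+1}=x_n+\alpha_n\to\infty$.

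The proof of the theorem of [7] is complete. Because Lemma 3.1 uses $F$ and $G$ only along the iteration, it also applies to sets that are not convex. The iterates may then leave $K$, so we allow the operators a larger domain.

**Theorem 4.2.** *Let $K$ be closed and uniformly $r$-prox-regular, let $0<r'<r<\infty$, and put $\delta=r/(r-r')$. Let the operators and parameters satisfy the assumptions of Theorem 4.1 on a set $D\supset K$, with no Lipschitz assumption on the projection. Suppose that the iterates of Algorithm 3.1 stay in $D$, and that each point to be projected has a nearest point in $K$ at distance at most $r'$. Then $(x_n,y_n)$ converges strongly to a pair $(x^*,y^*)\in K\times K$ such that, for all $v\in K$,*

$$\begin{aligned}
\langle x^*-Ay^*,v-x^*\rangle+\frac{r'}{2r}\|v-x^*\|^2&\ge0,\\
\langle y^*-Bx^*,v-y^*\rangle+\frac{r'}{2r}\|v-y^*\|^2&\ge0.
\end{aligned}\tag{4.2}$$

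*This pair solves (2.2) in each of the following cases:*

*(i) $r'\le1$;*

*(ii) system (2.2) has a solution, and the ranges of $g$ and $h$ contain $K$.*

*Proof.* Call $(z,p)\in H\times K$ *admissible* if $\langle z-p,v-p\rangle\le\frac{r'}{2r}\|v-p\|^2$ for all $v\in K$. For admissible pairs $(z,p)$ and $(w,q)$, take $v=q$ and $v=p$, respectively, and add. This gives $(1-r'/r)\|p-q\|^2\le\langle z-w,p-q\rangle$, and hence the familiar estimate (cf. [2])

$$\|p-q\|\le\delta\|z-w\|.\tag{4.3}$$

By Definition 2.1, each projected point forms an admissible pair with any of its nearest points. So $P$ is single-valued and $\delta$-Lipschitz on the set of projected points. As before, $A$ and $B$ are $(\theta/\delta)$-Lipschitz with $\theta<1$, and Lemma 3.1 applies. The limits lie in $K$ because $K$ is closed. Passing to the limit in the admissible pairs $(Ay_n,PAy_n)$ and $(Bx_n,PBx_n)$ gives (4.2), which settles case (i).

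In case (ii) we may assume that $r'>1$. If $(\bar x,\bar y)$ solves (2.2), then $(A\bar y,\bar x)$ and $(B\bar x,\bar y)$ are admissible. By (4.2) and (4.3),

$$\|x^*-\bar x\|\le\theta\|y^*-\bar y\|,\qquad\|y^*-\bar y\|\le\theta\|x^*-\bar x\|.$$

Hence $(x^*,y^*)=(\bar x,\bar y)$. □

**Remark 4.3.** The bound in (i) is sharp. Given $1<r'<r$, choose $a\in(1,r')$ and let $K=D=\{-a,\,2r-a\}\subset\mathbb R$. This set is uniformly $r$-prox-regular. Take $g=h=I$ on $K$, $T_i(x,u)=x$ and $\rho=\eta=\alpha_n=\beta_n=1$. Then (4.1) holds and $A=B=0$, so $x_n=y_n=P0=-a$ for $n\ge1$. At $g(x)=2r-a$, the left side of the first inequality in (2.2) equals $2r(1-a)<0$. The limit therefore does not solve (2.2).
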